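\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{{\rm T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{A universal interior-point arc-search algorithm for convex quadratic optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much is gained by following the central path along arcs instead of line segments. For convex quadratic programs and monotone linear complementarity problems, every rational arc of degree $d$ in a wide neighborhood of the path can be replaced by $O(d)$ arcs of degree two, in a neighborhood that is only polynomially wider when $d$ is fixed. For linear programs $O(d)$ line segments suffice, and consequently arc-search path following can require exponentially many steps. For quadratic programs line segments can be unboundedly worse than arcs, and for general convex objectives no fixed degree suffices. We give an algorithm based on parabolas that solves the quadratic problem exactly, without strict complementarity, in a number of steps bounded in terms of the dimension $n$ alone. Whenever some chain of $m$ arcs of bounded degree reaches a given accuracy in a polynomially wide neighborhood, the algorithm reaches it with $O(m\sqrt n\log^2 n)$ Newton steps. Infeasible starting points are covered.

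\vspace{0.15in}
\noindent{\bf Keywords:} Interior-point algorithm; Arc-search; Convex quadratic optimization; Straight line complexity

\vspace{0.05in}
\noindent{MSC class: 90C51 90C20 90C33}
\end{abstract}

\section{Introduction}

Path-following interior-point methods were developed for linear programming (LP) \cite{wright97}. They were soon carried over to convex quadratic programming (QP) \cite{ma89} and to monotone linear complementarity problems \cite{kmy89}, with the same bound of $O(\sqrt n\log(1/\epsilon))$ iterations.

These methods differ in the curves along which they move. Line-search methods use segments, higher-order methods use Taylor polynomials \cite{mar90,hy96}, and the arc-search methods of Yang use ellipses \cite{yang11,yang20}. Arc-search has since been proposed for linearly constrained convex optimization \cite{yang22} and for semidefinite programming, most recently in \cite{yy26}. Its motivation, stated in \cite{yang22}, is that a curved path should be fitted better by arcs than by lines. Worst-case bounds of the form ${\rm poly}(n)\log(1/\epsilon)$ do not tell us by how much, or whether arcs of higher degree would be better still.

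For lines and LP there is a much finer theory. Vavasis and Ye \cite{vy96} followed the central path to its end in a number of steps that depends only on the constraint matrix. Allamigeon, Benchimol, Gaubert and Joswig \cite{abgj18} showed that exponentially many segments can be necessary. Allamigeon, Dadush, Loho, Natura and V\'egh \cite{adlnv} introduced the \emph{straight line complexity}, the least number of segments needed to traverse a wide neighborhood of the path. They gave an algorithm that matches it on every instance up to a factor $O(n^{1.5}\log n)$, and deduced an iteration bound depending only on $n$. The overhead was reduced by essentially a factor $n$ in \cite{dmnv26}; see \cite{dknov26} for consequences on strong polynomiality.

That theory makes no comparison with curved steps, and with segments it cannot give a data-independent bound for QP. A QP need not have a strictly complementary solution, and then some variables decay like the square root of the duality gap. The local effect is well known: first-order methods lose superlinear convergence \cite{mw94}, and expansions in the square root of the gap restore it \cite{swm98}. To our knowledge there has been no global counterpart, and no path-following method for convex QP with an iteration bound depending only on $n$.

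In this paper we show that the degree needed to follow the central path is one for LP, two for convex QP, and unbounded for general convex objectives. For QP, an arc of degree $d$ can be replaced by $O(d)$ parabolas, and for LP by $O(d)$ segments, with constants independent of the dimension and the data (Theorem~\ref{thm:geometry}). This widens the neighborhood by a factor polynomial in $n$ for fixed $d$. If only a factor two is allowed, the count grows by a logarithmic factor. We then give an algorithm that competes with all arc-search methods on every instance. It spends $O(\sqrt n\log^2n)$ Newton steps for each arc of the best chain of bounded degree, and it always ends at an exact solution (Theorems~\ref{thm:main} and~\ref{thm:infeasible}). The comparison with curved steps appears to be new even for LP.

Section~\ref{sec:problem} describes the problem and the complexity measures. Section~\ref{sec:algorithm} presents the algorithm, and Section~\ref{sec:analysis} proves the main results. Section~\ref{sec:examples} treats the cost of a step, infeasible starts and three families of examples, which include the lower bounds. Conclusions are in Section~\ref{sec:conclusions}. Two facts about polynomials are proved in Appendix~\ref{sec:appendix}.

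\section{Problem description}\label{sec:problem}

We write $z=(x,s)\in\R^{2n}$, where $n\ge2$. The partner of an index $i\in\{1,\dots,2n\}$ is $i'=i\pm n$. The product $x\circ s$ and quotients of vectors are taken element-wise, $e$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm. For $t\ge0$ and a vector $k$, the vector $t^k$ has entries $t^{k_i}$, with $0^0=1$. Two positive vectors are \emph{within a factor $G$} if all entries of their quotient lie in $[1/G,G]$. We put $\ip{z}{\tilde z}=x^\T\tilde s+s^\T\tilde x$. All constants hidden in $O(\cdot)$ are absolute.

Let $\cL\subset\R^{2n}$ be an $n$-dimensional subspace that is \emph{monotone}, meaning that $x^\T s\ge0$ on $\cL$. Let $\cA$ be a translate of $\cL$. We consider the problem
\begin{equation}\label{LCP}
\text{find } z=(x,s)\in\cA \text{ with } z\ge0,\quad x^\T s=0 .
\end{equation}
It includes the monotone linear complementarity problem. It also includes the KKT conditions of
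\begin{equation}\label{QP}
\min\ f(x)=\tfrac12x^\T Qx+c^\T x\quad\text{s.t.}\quad Ax=b,\ x\ge0,
\end{equation}
with $Q$ positive semidefinite: take $\cA=\{(x,s):Ax=b,\ s-Qx-c\in{\rm range}\,A^\T\}$. We call \eqref{LCP} \emph{linear} if $x^\T s=0$ on $\cL$, as happens for LP.

The duality measure $\mu(z)=x^\T s/n$ is convex on $\cA$. For $\theta\in(0,1)$ and $\mu>0$, the wide and the narrow neighborhoods are
\begin{align*}
\cF(\theta)&=\{z\in\cA: z\ge0,\ x\circ s\ge\theta\mu(z)e\},\\
\cN(\beta,\mu)&=\{z\in\cA: z>0,\ \|x\circ s-\mu e\|\le\beta\mu\}.
\end{align*}
We make one assumption, which is removed in Section~\ref{sec:infeasible}.

\medskip\noindent{\bf Assumption:}
\begin{itemize}
\item[(A1)] A number $\mu_0>0$ and a point $z^0\in\cN(1/8,\mu_0)$ are given.
\end{itemize}
Then for each $\mu>0$ there is a unique positive $z^c(\mu)\in\cA$ with $x^c\circ s^c=\mu e$ \cite{kmy89,wright97}. These points form the central path. The following facts are standard, and we prove them to fix the constants. Put $\sigma=1/(10\sqrt n)$.

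\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(a)] For $z>0$ and $r\in\R^n$ there is a unique $\Delta z\in\cL$ with $s\circ\Delta x+x\circ\Delta s=r$, and
\[
\sum_{i=1}^n x_is_i\big[(\Delta x_i/x_i)^2+(\Delta s_i/s_i)^2\big]\le\sum_{i=1}^n r_i^2/(x_is_i).
\]
\item[(b)] (Short step.) Let $z\in\cN(1/5,\mu)$, $(1-\sigma)\mu\le\mu^+\le\mu$ and $r=\mu^+e-x\circ s$. Then $z+\Delta z\in\cN(1/12,\mu^+)$, and the segment from $z$ to $z+\Delta z$ lies in $\cN(1/3,\mu^+)$.
\item[(c)] Every $z\in\cN(1/8,\mu)$ is within a factor $2$ of $z^c(\mu)$.
\item[(d)] If $z-\tilde z\in\cL$, then $\ip{z}{\tilde z}\le x^\T s+\tilde x^\T\tilde s$. Every $z\in\cF(\theta)$ with $\mu(z)>0$ is within a factor $2n/\theta$ of $z^c(\mu(z))$.
\item[(e)] If two points of $\cF(\theta)$ have duality measures within a factor $\Lambda$, the segment joining them lies in $\cF(\theta/\Lambda)$.
\end{itemize}
\end{lemma}

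\begin{proof}
(a) The right side minus the left side is $2\Delta x^\T\Delta s\ge0$. Hence $\Delta z\mapsto r$ is injective, and it is onto since $\dim\cL=n$.

(b) We have $\|r\|\le0.3\mu\le\mu^+/3$, so (a) gives $\|\Delta x\circ\Delta s\|\le\mu^+/12$. At $z+\alpha\Delta z$, $0\le\alpha\le1$, the vector of products is $\mu^+e-(1-\alpha)r+\alpha^2\Delta x\circ\Delta s$. It stays within $\mu^+/3$ of $\mu^+e$, so no coordinate changes sign.

(c) Let $p=x/x^c$ and $q=s/s^c$. Monotonicity gives
\[
0\le\sum_i(p_i-1)(q_i-1)=\sum_i(\sqrt{p_iq_i}-1)^2-\sum_i(\sqrt{p_i}-\sqrt{q_i})^2 .
\]
Thus $|\sqrt{p_i}-\sqrt{q_i}|\le1/8$. Together with $|p_iq_i-1|\le1/8$ this proves the claim.

(d) The inequality is $(x-\tilde x)^\T(s-\tilde s)\ge0$. With $\tilde z=z^c(\mu)$ and $\mu=\mu(z)$, it bounds both $z_iz^c_{i'}$ and $z^c_iz_{i'}$ by $2n\mu$. Now use $z^c_iz^c_{i'}=\mu$ and $z_iz_{i'}\ge\theta\mu$.

(e) Along the segment $\sqrt{x_is_i}$ is concave and $\mu(z)$ is convex.
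\end{proof}

The next definition describes the methods with which we compete.

\begin{definition}
An \emph{arc of degree $d$} is a curve $P(t)/q(t)$, $0\le t\le1$, where $q$ and the entries of the vector $P$ are real polynomials of degree at most $d$, and $q>0$ on $[0,1]$. A \emph{chain} is a continuous concatenation of arcs. For $0\le\epsilon<\mu_0$, let $m_d(\theta,\epsilon)$ be the least number of arcs of degree $d$ in a chain that lies in $\cF(\theta)$ and leads from duality measure $\mu_0$ to duality measure $\epsilon$. It is $\infty$ if there is no such chain.
\end{definition}

Thus $m_1$ is the straight line complexity. Taylor polynomials and Pad\'e approximants with a common denominator are arcs. The ellipse $z-\dot z\sin\alpha+\ddot z(1-\cos\alpha)$ used in \cite{yang11,yang22} has degree two in $\tan(\alpha/2)$. The definition places no limit on the work spent in finding an arc. It does require the whole arc to lie in the neighborhood, since otherwise one segment would reach a solution.

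\begin{definition}
An \emph{exponent vector} is a $k\in\{0,1,2\}^{2n}$ with $k_i+k_{i'}=2$. A \emph{model} is a curve $\hat z(\mu)=w\circ\mu^{k/2}$, where $k$ is an exponent vector, $w>0$ and $w_iw_{i'}=1$. An interval of positive numbers is a \emph{$\Gamma$-piece} if $z^c(\mu)$ is within a factor $\Gamma$ of one model throughout it. Let $N_\Gamma(\epsilon)$ be the least number of $\Gamma$-pieces that cover $(\epsilon,\mu_0]$.
\end{definition}

Pieces with exponents $0$ and $2$ only are essentially the polarized segments of \cite{adlnv}. Since $s^c=\mu e/x^c$, it is enough to compare the $x$-coordinates with a model. By continuity, the pieces of a cover can be taken to be disjoint and of the form $(a,b]$. Lemma~\ref{lem:basic}(d), applied to two central points, shows that
\begin{equation}\label{shortpiece}
\text{every interval $[a,\Lambda a]$ with $a>0$ is a $2n\Lambda$-piece.}
\end{equation}

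\section{The interior-point algorithm with parabolic arcs}\label{sec:algorithm}

Let $z\in\cN(1/8,\mu)$ be the current iterate, and let the columns of $U\in\R^{2n\times n}$ span $\cL$. A \emph{basis} is a set $B$ of $n$ indices such that the corresponding rows $U_B$ are independent. The coordinates in $B$ parametrize $\cA$. Hence there is a unique \emph{tableau} $W$, with columns indexed by $B\cup\{0\}$, such that
\begin{equation}\label{tableau}
\tilde z\in\cA\iff \frac{\tilde z_i}{z_i}=W_{i0}+\sum_{j\in B}W_{ij}\frac{\tilde z_j}{z_j}\quad(i=1,\dots,2n).
\end{equation}
Each row of $W$ sums to one. The basis is \emph{good} if $|W_{ij}|\le2$ for all $i$ and all $j\in B$. Section~\ref{sec:cost} shows how to find a good basis.

Given an exponent vector $k$, put $k_0=0$. We let each coordinate $j\in B$ decay exactly like $t^{k_j}$, and let \eqref{tableau} determine the others. This gives a parabola in $\cA$ with $z(1)=z$:
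\begin{equation}\label{arc}
z_i(t)=z_i\sum_{j\in B\cup\{0\}}W_{ij}t^{k_j}.
\end{equation}
Let $\delta=1/(100n^2)$. If
\begin{equation}\label{test}
|W_{ij}|\le\delta\quad\text{for all $i$ and all $j\in B\cup\{0\}$ with }k_i\ne k_j,
\end{equation}
the step size is given by the formula
\begin{equation}\label{tau}
\tau=\max\big\{(|W_{ij}|/\delta)^{1/(k_i-k_j)}:\ k_i>k_j\big\}\in[0,1].
\end{equation}
Otherwise we set $\tau=1$.

\begin{proposition}\label{prop:arc}
We have $z(t)\in\cN(1/5,t^2\mu)$ for all positive $t\in[\tau,1]$. If $\tau=0$, then $z(0)$ solves \eqref{LCP}.
\end{proposition}

\begin{proof}
We may assume \eqref{test}. Since the rows of $W$ sum to one,
\[
\Big|\frac{z_i(t)}{z_it^{k_i}}-1\Big|\le\sum_{j:\,k_j\ne k_i}|W_{ij}|\,|t^{k_j-k_i}-1|\le(n+1)\delta .
\]
Hence $z(t)>0$ and $\|x(t)\circ s(t)/(t^2\mu)-e\|\le\frac18+\frac98\cdot3(n+1)\delta\sqrt n\le\frac15$. The second claim follows by letting $t\to0$.
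\end{proof}

The exponents are read from the tangent of the path. This gives the basic algorithm, which has no parameter.

\begin{algorithm}[arc-search along parabolas]\label{alg:basic}\mbox{}\\
Data: $\mu>0$ and $z\in\cN(1/8,\mu)$. Repeat the following iteration.
\begin{itemize}
\item[] Step 1: Find $\dot z\in\cL$ with $s\circ\dot x+x\circ\dot s=2\,x\circ s$. For $i\le n$, let $k_i$ be an element of $\{0,1,2\}$ nearest to $\dot x_i/x_i$, and let $k_{i'}=2-k_i$.
\item[] Step 2: Find a good basis, its tableau $W$ and the step size $\tau$.
\item[] Step 3: If $\tau=0$, return $z(0)$ and stop.
\item[] Step 4: Set $\mu\leftarrow(1-\sigma)\tau^2\mu$. Replace $z$ by the result of the short step from $z(\tau)$ to this value.
\end{itemize}
\end{algorithm}

By Proposition~\ref{prop:arc} and Lemma~\ref{lem:basic}(b), the trajectory is a chain of arcs of degree two in $\cF(1/2)$. On a single piece the algorithm may have to slow down $O(n)$ times. The places where this can happen are computable from a model $\hat z$. With $\hat Z={\rm diag}(\hat z)$, the Cauchy--Binet formula gives
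\begin{equation}\label{charpoly}
\det\big(U^\T\hat Z(\mu)^{-2}U\big)=\sum_{l=0}^{2n}c_l\mu^{-l},\qquad
c_l=\sum_{B:\,k(B)=l}\frac{\det(U_B)^2}{\prod_{j\in B}w_j^2},
\end{equation}
where $k(B)=\sum_{j\in B}k_j$. We call $\mu>0$ a \emph{critical value} of the model if $\max_lc_l\mu^{-l}$ is attained more than once. On a logarithmic scale these are the breakpoints of a maximum of at most $2n+1$ affine functions, so there are at most $2n$ of them.

We shall skip critical values by bisection. For this we need to recover a central point from an infeasible estimate of it. We use an artificial problem in the style of \cite{kmy89}. Let $\bar z$ be the point of least norm in $\cA$. For numbers $M>0$ and $E$, put $h=Me-\bar z$ and
\begin{equation}\label{embed}
\cA(M,E)=\big\{(z,\xi,\eta):\ z-\xi h\in\cA,\ \ \eta=E-\ip hz+\tfrac12\xi\ip hh\big\}.
\end{equation}
This affine space has dimension $n+1$, and its directions satisfy
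\[
\Delta x^\T\Delta s+\Delta\xi\,\Delta\eta=\tfrac12\ip{\Delta z-\Delta\xi\,h}{\Delta z-\Delta\xi\,h}\ge0 .
\]
It therefore defines a problem of the form \eqref{LCP} with the additional pair $(\xi,\eta)$.

\begin{algorithm}[restoration]\label{alg:restore}\mbox{}\\
Data: $G\ge2$, $\nu>0$, and $\hat z>0$ with $\hat x\circ\hat s=\nu e$.
\begin{itemize}
\item[] Step 1: Pass to the variables $z/\hat z$. This preserves monotonicity and makes $\hat z=e$, $\nu=1$.
\item[] Step 2: Let $M=(10nG)^3$, and choose $E$ so that $(Me,1,M^2)\in\cA(M,E)$. This point is central with parameter $M^2$.
\item[] Step 3: Take short steps in $\cA(M,E)$ down to parameter $1$, ending at $(z,\xi,\eta)$.
\item[] Step 4: If $z-\xi h\in\cN(1/8,1)$, return this point in the original variables. Otherwise report failure.
\end{itemize}
\end{algorithm}

\begin{proposition}\label{prop:restore}
Algorithm~\ref{alg:restore} takes $O(\sqrt n\log(nG))$ short steps. It succeeds if $z^c(\nu)$ is within a factor $G$ of $\hat z$.
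\end{proposition}

\begin{proof}
The count follows from Lemma~\ref{lem:basic}(b). In the scaled variables let $y=z^c(1)$. The point $(y,0,\eta^*)$ lies in $\cA(M,E)$ for
\[
\eta^*=M^2+\tfrac12\ip{Me-y}{Me-y}-\tfrac12\ip{\bar z-y}{\bar z-y}\ge M^2-nG^2\ge M^2/2 .
\]
Here we used $Me\ge y$ and $\|\bar z-y\|\le\|y\|\le\sqrt{2n}\,G$. Lemma~\ref{lem:basic}(d) for the artificial problem gives
\[
\ip zy+\xi\eta^*\le\tfrac{13}{12}(n+1)+n\le3n .
\]
Hence $\xi\le6n/M^2$ and $z_i\le3nG$. Since $z_iz_{i'}\ge11/12$, also $z_i\ge1/(4nG)$. As $\|h\|_\infty\le2M$, we get $|\xi h_i|\le12n/M$. Thus $z-\xi h>0$, and subtracting $\xi h$ changes each product $x_is_i$ by at most $84n^2G/M\le1/(24\sqrt n)$. Finally, $1/12+1/24=1/8$.
\end{proof}

For $G\ge2$ define
\[
R(G)=(10nG)^{12},\qquad J(G)=\lceil31\sqrt n\ln R(G)\rceil .
\]

\begin{algorithm}[arc-search with bisection]\label{alg:fast}\mbox{}\\
Parameter: $\Gamma\ge2$; put $G=2\Gamma^2$. Data: $\mu>0$ and $z\in\cN(1/8,\mu)$. Repeat the following round.
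\begin{itemize}
\item[] Step 1: Run $J(G)$ iterations of Algorithm~\ref{alg:basic} from $(z,\mu)$. Stop if it stops. Otherwise let $(\tilde z,\tilde\mu)$ be the result.
\item[] Step 2: For $i\le n$, let $k_i$ be an element of $\{0,1,2\}$ nearest to $2\ln(\tilde x_i/x_i)/\ln(\tilde\mu/\mu)$. Form the model $\hat x_i(\nu)=\tilde x_i(\nu/\tilde\mu)^{k_i/2}$, $\hat s_i(\nu)=\nu/\hat x_i(\nu)$.
\item[] Step 3: Let $\nu_1>\dots>\nu_r$ be its critical values below $\tilde\mu$. Put $\nu_0=\tilde\mu$ and $\nu_{r+1}=0$.
\item[] Step 4: Declare index $0$ successful, with point $\tilde z$, and index $r+1$ unsuccessful. Test other indices $j$ by Algorithm~\ref{alg:restore} with data $G,\nu_j,\hat z(\nu_j)$. By bisection, find a successful $j$ such that $j+1$ is unsuccessful.
\item[] Step 5: Set $\mu\leftarrow\nu_j$, and replace $z$ by the point obtained for $j$.
\end{itemize}
\end{algorithm}

The bisection keeps one successful and one unsuccessful index, so it does not need success to be monotone in $j$. We count an iteration of Algorithm~\ref{alg:basic}, or a short step of Algorithm~\ref{alg:restore}, as one \emph{Newton step}. Both main algorithms start from $(z^0,\mu_0)$. An algorithm \emph{reaches $\epsilon$} when it has $\mu\le\epsilon$ or stops with an exact solution. For $\epsilon=0$ only the second is possible.

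\section{Convergence analysis}\label{sec:analysis}

We first bound the work by the number of pieces, and then bound the number of pieces by the number of arcs. The first lemma says that, away from critical values, a bounded tableau hardly couples coordinates with different exponents.

\begin{lemma}\label{lem:decouple}
Suppose that a model has no critical value in $(\mu/R,\mu R)$, where $R\ge16$. Let the columns of $T=(T_{ij})_{i\le2n,\,j\in B}$ span $\hat Z(\mu)^{-1}\cL$, with $T_B=I$ and all $|T_{ij}|\le H$. Then $|T_{ij}|\le4nH^2/\sqrt R$ whenever $k_i\ne k_j$.
\end{lemma}

\begin{proof}
Let the columns of $V$ be an orthonormal basis of this subspace. Put $\Pi=VV^\T$ and $K={\rm diag}(k)$. Choose a random $n$-element set $S$ with probability $\det(V_S)^2$. By Cauchy--Binet, $\Pr(i\in S)=\Pi_{ii}$ and $\Pr(i,j\in S)=\Pi_{ii}\Pi_{jj}-\Pi_{ij}^2$ for $i\ne j$. Therefore
\[
{\rm Var}\,k(S)={\rm tr}(K^2\Pi)-{\rm tr}(K\Pi K\Pi)=\|(I-\Pi)K\Pi\|_F^2 .
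\]
On the other hand, $\Pr(k(S)=l)$ is proportional to $c_l\mu^{-l}$. One index $l_*$ gives the largest term of \eqref{charpoly} on all of $[\mu/R,\mu R]$. Comparing terms at the two endpoints gives $\Pr(k(S)=l)\le R^{-|l-l_*|}$. So the variance is at most $2\sum_{r\ge1}r^2R^{-r}\le4/R$.

The claim is trivial for $i\in B$. For $i\notin B$, let $y=e_i-\sum_{l\in B}T_{il}e_l$, where the $e_l$ are unit vectors, and let $v$ be column $j$ of $T$. Then $\Pi y=0$, $\Pi v=v$ and $y^\T Kv=(k_i-k_j)T_{ij}$. Hence
\[
|k_i-k_j|\,|T_{ij}|\le\|y\|\,\|v\|\,\|(I-\Pi)K\Pi\|_F\le(1+nH^2)\cdot2/\sqrt R .\qedhere
\]
\end{proof}

It follows that one parabola crosses almost all of an interval without critical values, however long the interval is.

\begin{lemma}\label{lem:long}
Let $G\ge2$, $R=R(G)$ and $a>0$. Suppose that $z^c$ is within a factor $G$ of a model $\hat z$ on $[a,b]$, and that the model has no critical value in $(a/R,bR)$. If an iteration of Algorithm~\ref{alg:basic} starts with $aR\le\mu\le b$, then $\tau^2\mu\le aR$.
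\end{lemma}

\begin{proof}
Let $k$ be the exponent vector of the model, and let $B$ and $W$ be the good basis and the tableau of the iteration. Put $t_0=\sqrt{a/\mu}\le R^{-1/2}$. Let $T(\nu)$ be the matrix with $T_B=I$ whose columns span $\hat Z(\nu)^{-1}\cL$. Then $T_{ij}(t^2\mu)=T_{ij}(\mu)t^{k_j-k_i}$. Since $z$ is within a factor $2G$ of $\hat z(\mu)$, the entries $T_{ij}(\mu)$ and $W_{ij}$ differ by a factor of at most $4G^2$. In particular $|T_{ij}(\mu)|\le H:=8G^2$.

The set of $\nu\in[a,\mu]$ at which all $|T_{ij}(\nu)|\le H$ is closed and contains $\mu$. It is also relatively open. Indeed, entries with $k_i=k_j$ are constant, and at a point of the set Lemma~\ref{lem:decouple} bounds the other entries by $4nH^2/\sqrt R<1$. So the set is all of $[a,\mu]$, and
\begin{equation}\label{cross}
|W_{ij}|\,t^{k_j-k_i}\le1024\,nG^6/\sqrt R\le\delta\qquad(j\in B,\ k_i\ne k_j,\ t_0\le t\le1).
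\end{equation}
To bound column $0$, put $p=z^c(a)/z$, so that $0<p_i\le2G^2t_0^{k_i}$. For $k_i\ge1$, \eqref{tableau} and \eqref{cross} give
\begin{equation}\label{offset}
|W_{i0}|=\Big|p_i-\sum_{j\in B}W_{ij}p_j\Big|\le2G^2(1+2n)t_0^{k_i}\le\delta\,(\sqrt R\,t_0)^{k_i}.
\end{equation}
By \eqref{cross} and \eqref{offset}, the vector $k$ passes the test \eqref{test} and yields $\tau\le\sqrt R\,t_0$.

It remains to check that Step 1 finds this $k$. Let $v\in\cL$ be the derivative of \eqref{arc} at $t=1$. By \eqref{test}, $|v_i/z_i-k_i|\le2(n+1)\delta$. So $\Delta z=\dot z-v\in\cL$ satisfies $|\Delta x_i/x_i+\Delta s_i/s_i|\le4(n+1)\delta$. Lemma~\ref{lem:basic}(a) gives $|\Delta x_i/x_i|\le4(n+1)\delta\sqrt{9n/7}$. Altogether $|\dot x_i/x_i-k_i|<0.1$.
\end{proof}

\begin{lemma}\label{lem:crossing}
Let $G\ge2$ and $a\ge0$. Suppose that $z^c$ is within a factor $G$ of a model on $(a,b]$, and that the model has no critical value in $(a,b)$. From any iterate with $\mu\le b$, Algorithm~\ref{alg:basic} reaches $a$ within $J(G)$ iterations.
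\end{lemma}

\begin{proof}
Let $R=R(G)$. Every iteration multiplies $\mu$ by at most $1-\sigma$, so $\mu\le b/R$ after $\lceil10\sqrt n\ln R\rceil$ iterations. Suppose $a>0$. By Lemma~\ref{lem:long} on $[aR,b/R]$, at most one further iteration gives $\mu\le aR^2$. Another $\lceil20\sqrt n\ln R\rceil$ iterations give $\mu\le a$. If $a=0$, Lemma~\ref{lem:long} applies with an arbitrarily small left endpoint, and so $\tau=0$.
\end{proof}

\begin{theorem}\label{thm:pieces}
Let $\Gamma\ge2$ and $N=N_\Gamma(\epsilon)$. Algorithm~\ref{alg:basic} reaches $\epsilon$ in $O(Nn^{3/2}\log(n\Gamma))$ iterations. Algorithm~\ref{alg:fast} with parameter $\Gamma$ reaches $\epsilon$ in at most $2N$ rounds, and hence in $O(N\sqrt n\log n\log(n\Gamma))$ Newton steps.
\end{theorem}

\begin{proof}
The critical values of its model cut a piece into at most $2n+1$ intervals. Lemma~\ref{lem:crossing} applies to each of them, which proves the first claim.

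Let a round of Algorithm~\ref{alg:fast} start in a $\Gamma$-piece $(a,b]$ with exponent vector $k$. We show that two rounds reach $a$. We may assume $\tilde\mu>a$. Then $\tilde x_i/x_i$ is within a factor $4\Gamma^2$ of $(\tilde\mu/\mu)^{k_i/2}$, while $\mu/\tilde\mu\ge R(G)^3$. So Step 2 recovers $k$, and its model is within a factor $G=2\Gamma^2$ of $z^c$ on $(a,b]$. By Proposition~\ref{prop:restore}, every index $l$ with $\nu_l>a$ is successful. Thus Step 4 ends with $\nu_{j+1}\le a$. Either $\nu_j\le a$, or $(a,\nu_j)$ contains no critical value. In the second case Step 1 of the next round reaches $a$, by Lemma~\ref{lem:crossing}. Each round calls Algorithm~\ref{alg:restore} only $O(\log n)$ times.
\end{proof}

We now turn to arcs of arbitrary degree. For $d\ge1$ and $\theta\in(0,1)$ put
\[
L=d^3+d\log_2(n/\theta).
\]
A part of an arc is called \emph{short} if $\mu(z)$ is positive on it and varies by a factor $2^{O(L)}$. It is called \emph{parabolic} if it has a continuous parametrization $z[t]$, with $0\le t_1\le t\le t_2$, such that
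\begin{equation}\label{parabolic}
0.99\,w\circ t^k\ \le\ z[t],\ y(t)\ \le\ 1.01\,w\circ t^k
\end{equation}
for some $w>0$, some exponent vector $k$, and some curve $y(t)=y^0+ty^1+t^2y^2$ in $\cA$.

The next proposition is the main structural step. On a long part of an arc every coordinate is dominated by a single monomial. The coefficient vectors of the arc give directions in $\cL$, and monotonicity then leaves only three possible exponents.

\begin{proposition}\label{prop:reduce}
An arc of degree $d$ in $\cF(\theta)$ on which $\mu(z)$ is not identically zero can be cut into $O(d)$ parts, each short or parabolic. If the problem is linear, one can take $y^1=0$ on every parabolic part.
\end{proposition}

\begin{proof}
Write the arc as $P/q$, and let $F=\frac1n\sum_{i\le n}P_iP_{i'}$. On $[0,1]$ we have
\begin{equation}\label{products}
\mu(z)=F/q^2,\qquad P_i\ge0,\qquad \theta F\le P_iP_{i'}\le nF .
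\end{equation}
In this proof $a\lesssim b$ means $a\le(2^dn/\theta)^{O(1)}b$. Put $\lambda=\theta/(1000nd)$ and $\omega=(2^dn/\theta)^{C}$, where $C$ is a large absolute constant. The constants hidden in $\lesssim$ do not depend on $C$.

\emph{Step 1: cutting the arc.} Apply Lemma~\ref{lem:cells} to $F$ and $q$. Intervals of type (i) are short. On an interval of type (ii), use $u=|t-b|\in[r_1,r_2]$ as the variable of all polynomials. There $F$ and $q$ are within a factor $2^{3d}$ of monomials $gu^\gamma$ and $g_0u^\rho$. Put $p=\gamma-2\rho$, so that $|p|\le2d$. If $p=0$ or $r_2\le\omega^2r_1$, the interval is short. Otherwise remove the short ends $[r_2/\omega,r_2]$ and, if $r_1>0$, $[r_1,\omega r_1]$. Rescale $u$ so that $r_2=\omega$. We show that the remaining interval $I=[\omega r_1,1]$ is parabolic.

\emph{Step 2: dominant monomials.} Write $P_i(u)=\sum_jP_{ij}u^j$ and $P_i^*(u)=\max_j|P_{ij}|u^j$. Let $l_i$ maximize $|P_{ij}|$ over $j$, and put $w_i=|P_{il_i}|$. Lemma~\ref{lem:product} and \eqref{products} give
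\begin{equation}\label{trop}
P_i^*(u)P_{i'}^*(u)\lesssim gu^\gamma\qquad(u\in[r_1,r_2],\ u>0).
\end{equation}
The lower bound in \eqref{products} at $u=1$ gives $g\lesssim w_iw_{i'}$. Hence $u^{l_i+l_{i'}}\lesssim u^\gamma$ at both $u=\omega$ and $u=1/\omega$. For large $C$ this forces
\begin{equation}\label{lsum}
l_i+l_{i'}=\gamma .
\end{equation}
Dividing \eqref{trop} by $w_{i'}u^{l_{i'}}\le P_{i'}^*(u)$ now gives $P_i^*(u)\lesssim w_iu^{l_i}$. Let $u\in I$ be positive. Apply the last bound at $\omega u$ when $j>l_i$, and at $u/\omega$ when $j<l_i$. For large $C$ we obtain the first of the inequalities
\begin{equation}\label{dominant}
|P_{ij}|u^j\le\lambda w_iu^{l_i}\quad(j\ne l_i),\qquad |q_j|u^j\le\lambda|q_\rho|u^\rho\quad(j\ne\rho).
\end{equation}
Here $q_j$ are the coefficients of $q$, and the second inequality follows by the same argument for the pair $(q,1)$. Since $P_i\ge0$ and $q>0$, the dominant coefficients are positive. Divide $P$ and $q$ by $q_\rho$, so that $q_\rho=1$. Then
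\begin{equation}\label{zmono}
\big|z_i/(w_iu^{l_i-\rho})-1\big|\le3d\lambda\qquad(u\in I,\ u>0).
\end{equation}
Put $\bar\mu=\frac1n\sum_{i\le n}w_iw_{i'}$. The point at $u=1$ lies in $\cF(\theta)$, so $w_iw_{i'}\ge0.9\,\theta\bar\mu$ for all $i$.

\emph{Step 3: only three exponents occur.} Let $P^j=(P_{ij})_i$ be the vector of coefficients of $u^j$. Since $P(u)-q(u)z^0\in\cL$ on an interval, $P^j-q_jz^0\in\cL$ for every $j$. Therefore
\[
P^\rho\in\cA,\qquad v^j:=P^j-q_jP^\rho\in\cL .
\]
By \eqref{dominant}, for $j\ne\rho$ and positive $u\in I$,
\begin{equation}\label{indicator}
\Big|\frac{v^j_iu^j}{w_iu^{l_i}}-\mathbf 1[l_i=j]\Big|\le2\lambda,\qquad
\Big|\frac{P^\rho_iu^\rho}{w_iu^{l_i}}-\mathbf 1[l_i=\rho]\Big|\le\lambda .
\end{equation}
Suppose that some pair of partners has dominant exponents $j_1\ne j_2$, both different from $\rho$. Let $v=v^{j_1}-v^{j_2}\in\cL$ and $\chi_i=\mathbf 1[l_i=j_1]-\mathbf 1[l_i=j_2]$. Then $\chi\ne0$, and $\chi_{i'}=-\chi_i$ by \eqref{lsum}. By \eqref{indicator} at $u=1$ we have $|v_i/w_i-\chi_i|\le4\lambda$. Consequently
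\[
\sum_{i\le n}v_iv_{i'}\le\sum_{i\le n}w_iw_{i'}(9\lambda-\chi_i^2)\le(9n\lambda-0.9\,\theta)\bar\mu<0 ,
\]
which contradicts monotonicity. So in each pair the two exponents are equal, or one of them is $\rho$. By \eqref{lsum}, this means that $l_i-\rho=k_ip/2$ for an exponent vector $k$.

If some $k_i=1$, the same estimate for $v=v^{\rho+p/2}$ gives $\sum_{i\le n}v_iv_{i'}\ge(0.9\,\theta-9n\lambda)\bar\mu>0$. This is impossible for a linear problem.

\emph{Step 4: the parabola.} Put $t=u^{p/2}$ and $y^0=P^\rho$. For $a=1,2$, let $y^a=v^{\rho+ap/2}$ if some $k_i=a$, and $y^a=0$ otherwise. Then $y(t)\in\cA$, and \eqref{indicator} gives $|y_i(t)/(w_it^{k_i})-1|\le5\lambda$. With \eqref{zmono} this proves \eqref{parabolic} for $u>0$. If $0\in I$, then $\rho=0$ because $q$ is positive there. Hence $p>0$, and \eqref{parabolic} extends to $t=0$ by continuity.
\end{proof}

\begin{theorem}\label{thm:geometry}
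There is an absolute constant $C_0\ge3$ such that, with $\Gamma=2^{C_0L}$ and $m=m_d(\theta,\epsilon)$,
\[
N_\Gamma(\epsilon)=O(dm),\qquad m_2(\theta/\Gamma,\epsilon)=O(dm),\qquad m_2(\theta/2,\epsilon)=O(dLm).
\]
If the problem is linear, the last two bounds hold with $m_1$ in place of $m_2$.
\end{theorem}

\begin{proof}
Take a chain with $m$ arcs, and end it at its first point of duality measure $\epsilon$. Proposition~\ref{prop:reduce} cuts it into $O(dm)$ parts. Choose $C_0$ so that $\Gamma\ge3n/\theta$ and $\mu(z)$ varies by a factor of at most $\Gamma/(2n)$ on short parts.

The positive values of $\mu(z)$ on each part form an interval, and these intervals cover $(\epsilon,\mu_0]$. For a short part the interval is a $\Gamma$-piece by \eqref{shortpiece}. On a parabolic part $\mu(z)$ is within a factor $1.03$ of $\bar\mu t^2$, where $\bar\mu=\frac1n\sum_{i\le n}w_iw_{i'}$. By Lemma~\ref{lem:basic}(d), $x_i^c(\mu)$ is then within a factor $3n/\theta$ of $w_i(\mu/\bar\mu)^{k_i/2}$. This proves the first bound.

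Let $\Lambda\ge2$. Replace each parabolic part by the curve $y(t)$, joined to the endpoints of the part by two segments. By \eqref{parabolic}, these three arcs lie in $\cF(\theta/2)$. If $y^1=0$, all three are segments. On a short part, choose points, including the two endpoints, whose successive duality measures are within a factor $\Lambda$. Joining them takes at most $\lceil\log\Gamma/\log\Lambda\rceil$ segments, which lie in $\cF(\theta/\Lambda)$ by Lemma~\ref{lem:basic}(e). Now take $\Lambda=\Gamma$ and $\Lambda=2$.
\end{proof}

\begin{remark}\label{rem:converse}
Conversely, $m_d(\theta/2,\epsilon)\le\lceil m_1(\theta,\epsilon)/d\rceil$ for $\epsilon>0$. This is the familiar degeneration of a rational B\'ezier curve to its control polygon. Average $d+1$ consecutive vertices with weights $\lambda^{j^2}t^j(1-t)^{d-j}$, $0\le j\le d$. For every $t$, all but two consecutive weights are at most $\lambda$ times the largest. As $\lambda\to0$, the arc therefore comes uniformly close to the polygon, which is a compact set of positive points. Thus for LP an arc of degree $d$ is worth $\Theta(d)$ segments, up to the width of the neighborhood.
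\end{remark}

The number of pieces is also bounded independently of the data. The proof adapts the max central path of \cite{adlnv}, with parametric quadratic programs in place of parametric linear programs.

\begin{proposition}\label{prop:absolute}
$N_{8n}(0)=O(n4^n)$.
\end{proposition}

\begin{proof}
Fix $i\le n$, and define
\begin{align*}
X(\mu)&=\max\{x_i: z\in\cA,\ z\ge0,\ \mu(z)\le\mu\},\\
\varphi(r)&=\min\{\mu(z): z\in\cA,\ z\ge0,\ x_i\ge r\}.
\end{align*}
By Lemma~\ref{lem:basic}(d), the set in the first line is compact and $x_i^c(\mu)\le X(\mu)\le2n\,x_i^c(\mu)$. On $[0,X(\mu_0)]$ the function $\varphi$ is convex and nondecreasing, with $\varphi(0)=0$. For $\mu\le\mu_0$ we have $X(\mu)=\max\{r:\varphi(r)\le\mu\}$.

The convex QP defining $\varphi(r)$ has $2n+1$ inequalities. For each of the $2^{2n+1}$ complementarity patterns, its KKT conditions define a polyhedron in the variables $r$, $z$ and the multipliers. The values $r\in[0,X(\mu_0)]$ occurring in this polyhedron form a closed interval, possibly empty. Interpolating between solutions at its endpoints gives a minimizer that is affine in $r$. So $[0,X(\mu_0)]$ splits into at most $2^{2n+1}$ intervals $[r_1,r_2]$ on which
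\[
\varphi(r_1+\alpha)=g_0+g_1\alpha+g_2\alpha^2,\qquad g_0,g_1,g_2\ge0 .
\]
For $2g_0<\mu<\varphi(r_2)$ we have $X(\mu)=r_1+\alpha$ with $\mu/2\le g_1\alpha+g_2\alpha^2\le\mu$. Hence $X(\mu)$ is within a factor $4$ of
\[
\max\big\{r_1,\ \min\{\mu/g_1,\sqrt{\mu/g_2}\}\big\},
\]
where division by zero gives $\infty$. This function consists of at most three monomials, with exponents $0$, $1/2$ or $1$. The range $[g_0,2g_0]$ is covered by \eqref{shortpiece}, and $X$ is constant on $[\varphi(X(\mu_0)),\mu_0]$. So $x_i^c$ is within a factor $8n$ of one such monomial on each of $O(4^n)$ intervals. Take the common refinement over $i$.
\end{proof}

Combining these results gives the main theorem.

\begin{theorem}\label{thm:main}
Assume (A1). Let $d\ge1$, $\theta\in(0,1)$, $0\le\epsilon<\mu_0$ and $L=d^3+d\log_2(n/\theta)$.
\begin{itemize}
\item[(a)] Algorithm~\ref{alg:fast} with $\Gamma=2^{C_0L}$ reaches $\epsilon$ in $O(d\,m_d(\theta,\epsilon))$ rounds, and in
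\[
O\big(\sqrt n\,\log n\cdot dL\cdot m_d(\theta,\epsilon)\big)
\]
Newton steps.
\item[(b)] Algorithm~\ref{alg:basic} reaches $\epsilon$ in $O(n^{3/2}dL\,m_d(\theta,\epsilon))$ iterations, for all $d$ and $\theta$ simultaneously.
\item[(c)] Algorithm~\ref{alg:basic} stops with an exact solution after $O(4^nn^{5/2}\log n)$ iterations. Algorithm~\ref{alg:fast} with any $\Gamma\ge8n$ does so after $O(n4^n)$ rounds.
\end{itemize}
\end{theorem}

\begin{proof}
Insert the first bound of Theorem~\ref{thm:geometry} into Theorem~\ref{thm:pieces} to get (a) and (b). Insert Proposition~\ref{prop:absolute} to get (c).
\end{proof}

\begin{remark}
For fixed $d$ and $\theta\ge1/{\rm poly}(n)$, part (a) spends $O(\sqrt n\log^2n)$ Newton steps per arc. By Lemma~\ref{lem:basic}(e), $m_1(1/2,\epsilon)\le\lceil\log_2(\mu_0/\epsilon)\rceil$. A cost of $o(\sqrt n)$ per arc would therefore improve the classical $O(\sqrt n\log(\mu_0/\epsilon))$ bound for all LPs.
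\end{remark}

\section{Implementation and examples}\label{sec:examples}

\subsection{Cost of a step}\label{sec:cost}

We work with exact real arithmetic, comparisons and extraction of roots. Algorithm~\ref{alg:basic} needs only square roots. We make no claim about bit complexity.

A good basis is found by determinant-increasing pivots, as in \cite{knuth85}. Gaussian elimination with partial pivoting on ${\rm diag}(z)^{-1}U$ gives a matrix with the same column space, entries bounded by one, and an $n\times n$ minor equal to $\pm1$. By Hadamard's inequality all its $n\times n$ minors are at most $n^{n/2}$ in absolute value. A pivot on a tableau entry with $j\in B$ and $|W_{ij}|>2$ more than doubles the current minor. So $O(n\log n)$ pivots suffice, and a Newton step costs $O(n^3\log n)$ operations.

The critical values cost $O(n^3)$ operations per round. With $1/\mu=1+\alpha$, the matrix in \eqref{charpoly} is $S_0+\alpha S_1+\alpha^2S_2$, where $S_0$ is positive definite. Its determinant equals
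\[
\det S_0\cdot\det\left(I-\alpha\begin{bmatrix}-S_0^{-1}S_1&-S_0^{-1}S_2\\ I&0\end{bmatrix}\right).
\]
The $c_l$ are thus obtained from one characteristic polynomial. The critical values are among the numbers $(c_l/c_j)^{1/(l-j)}$.

\subsection{Infeasible starting points}\label{sec:infeasible}

We now drop (A1). As is usual for infeasible methods \cite{wright97}, we assume that \eqref{LCP} has a solution $z^*$ with $\|z^*\|_\infty\le M$ for a known $M>0$. A strictly feasible point need not exist. With $h$ as in \eqref{embed}, the condition $z-\xi h\in\cA$ says that the residual of $z$ is $\xi$ times that of $Me$. Methods that reduce the residual and the gap at comparable rates stay in the set
\begin{multline*}
\cF_M(\theta)=\{(z,\xi):\ z\ge0,\ \ 0\le\xi\le1,\ \ z-\xi h\in\cA,\\
x\circ s\ge\theta\mu(z)e,\ \ \theta\mu(z)\le\xi M^2\le\mu(z)/\theta\}.
\end{multline*}

\begin{theorem}\label{thm:infeasible}
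Suppose that a chain of $m$ arcs of degree $d$ in $\cF_M(\theta)$ leads from $(Me,1)$ to duality measure $\epsilon\in[0,M^2)$. Given $M$, $d$, $\theta$ and $\epsilon$, one can compute $(z,\xi)\ge0$ with $z-\xi h\in\cA$, $\mu(z)\le\epsilon$ and $\xi M^2\le\theta\epsilon$ in $O(\sqrt n\log n\cdot dL\cdot m)$ Newton steps.
\end{theorem}

\begin{proof}
End the chain at its first point of duality measure $\epsilon$. Let $(z,\xi)\in\cF_M(\theta)$ with $\xi>0$, and put $\tilde z=(1-\xi)z^*+\xi Me$. Then $z-\tilde z\in\cL$, $\tilde z\ge\xi Me$ and $\tilde x_i\tilde s_i\le\xi M^2$. Lemma~\ref{lem:basic}(d) gives $\|z\|_1\le2nM/\theta$. Also $\|h\|\le2\sqrt{2n}\,M$.

Lift the chain to $\cA(M,E)$ with $E=12n^2M^2/\theta$. The two estimates give $|\eta-E|\le E/2$, and hence
\[
6n^2\mu(z)\le\xi\eta\le18n^2\mu(z)/\theta^2 .
\]
The lift is affine, so it preserves degrees. The lifted chain lies in the wide neighborhood of the artificial problem with parameter $\theta'=\theta^3/(18n^2)$. It ends at duality measure at most $18n^2\epsilon/\theta^2$.

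The first point of the lifted chain is known. Let $\mu_0$ be its duality measure, and let $\hat x=(Me,1)\in\R^{n+1}$. By Lemma~\ref{lem:basic}(d), the central point for $\mu_0$ is within a factor $2(n+1)/\theta'$ of $(\hat x,\mu_0e/\hat x)$. So Algorithm~\ref{alg:restore} supplies (A1) for the artificial problem. Theorem~\ref{thm:main}(a), followed by $O(\sqrt n\log(n/\theta))$ short steps, gives a point of duality measure at most $\epsilon/2$ within the stated count. This point has $\mu(z)\le\epsilon$. Finally, $(z^*,0)$ lifts to a solution with $\eta^*\ge E/2$. Lemma~\ref{lem:basic}(d) gives $\xi E/2\le(n+1)\epsilon/2$, so $\xi M^2\le\theta\epsilon$.
\end{proof}

\subsection{Examples}

\noindent{\bf Example 1} (lines do not suffice for QP, and no degree suffices in general). For an integer $D\ge2$ consider
\[
\min\ x_1+x_2^D/D\quad\text{s.t.}\quad x\ge0 .
\]
With $s=\nabla f(x)$, the central path is the single arc $x=(t^D,t)$, $s=(1,t^{D-1})$ of degree $D$. Fix $G\ge1$ and $d<D$. Consider an arc of degree $d$ on which every $x$ is within a factor $G$ of the $x$-part of some central point. We claim that $x_1$ varies on it by a factor bounded in terms of $D$ and $G$.

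On the arc, $x_1/x_2^D$ is within a factor $G^{D+1}$ of one. Apply Lemma~\ref{lem:cells} to $P_1$, $P_2$ and $q$. The claim is clear on intervals of type (i). On an interval of type (ii), $x_1$ and $x_2$ are within bounded factors of multiples of $u^{a_1}$ and $u^{a_2}$, where $a_1,a_2$ are integers and $|a_1|\le d<D$. If $a_1=0$, the claim holds. Otherwise $a_1\ne Da_2$, so $u$ varies by a bounded factor, and so does $x_1$.

Reducing $x_1$ from $1$ to $\epsilon$ therefore takes at least $c(D,G)\log(1/\epsilon)$ arcs of degree less than $D$, where $c(D,G)>0$. Hence no fixed degree is universal for linearly constrained convex programs, even in two variables. For $D=2$ the problem is a QP with $m_2(\theta,0)=1$, while $m_1(\theta,\epsilon)$ grows like $\log(1/\epsilon)$ for every $\theta$. This is a geometric form of the obstruction found in \cite{mw94}.

\medskip
\noindent{\bf Example 2} (arc-search can need exponentially many steps). The following is proved in \cite{abgj18}. For every $r\ge1$ there is a family ${\rm LW}_r(t)$ of linear programs with $O(r)$ variables and constraints. Given $\theta\in(0,1)$, if $t$ is large enough in terms of $r$ and $\theta$, every polygonal curve in $\cF(\theta)$ from duality measure at least $t^2$ to duality measure at most $1$ has at least $2^{r-1}$ segments.

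The number $\Gamma$ in Theorem~\ref{thm:geometry} depends only on $n$, $d$ and $\theta$. We may therefore apply this result with $\theta/\Gamma$ in place of $\theta$. For $\mu_0=t^2$ and large $t$, we obtain
\[
m_d(\theta,1)=\Omega(2^r/d).
\]
So no method that moves along arcs of polynomially bounded degree, in a wide neighborhood whose width depends only on $n$, is strongly polynomial for LP.

\medskip
\noindent{\bf Example 3} (separable objectives). Let $Q$ in \eqref{QP} be diagonal. Call a nonzero $g\in\ker A$ \emph{elementary} if its support is minimal. Let $\kappa\ge1$ bound all ratios $|g_i/g_j|$ of nonzero entries of elementary vectors. For a totally unimodular $A$ one can take $\kappa=1$. We claim that $N_\Gamma(0)=O(n^2)$ for some $\Gamma=(n\kappa)^{O(1)}$.

Let $(x^*,s^*)$ be a solution. For feasible $x=x^*+v$ we have $f(x)-f(x^*)=\sum_j(s_j^*v_j+\frac12Q_{jj}v_j^2)$, and all terms are nonnegative. Define
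\begin{gather*}
u_j^+=\min\{\mu/s_j^*,\sqrt{\mu/Q_{jj}}\},\qquad u_j^-=\min\{x_j^*,\sqrt{\mu/Q_{jj}}\},\\
\phi_i=\max\{v_i:Av=0,\ -u^-\le v\le u^+\}.
\end{gather*}
Since $f(x^c)-f(x^*)\le n\mu$, the vector $(x^c-x^*)/(2n)$ is admissible in this maximum. So $x_i^c\le x_i^*+2n\phi_i$. Conversely, an admissible $v$ gives a feasible $x$, and convexity gives $(s^c)^\T x\le n\mu+f(x)-f(x^c)\le3n\mu$. So $x_i^*+\phi_i\le3n\,x_i^c$.

Every vector of $\ker A$ is a sum of at most $n$ elementary vectors that conform to it in sign. It follows that $\psi_i/\kappa\le\phi_i\le n\kappa\,\psi_i$, where
\[
\psi_i=\max_{g\ \text{elementary},\ g_i>0}\ \ \min_{j:\,g_j\ne0}u_j^{{\rm sign}\,g_j}
\]
and an empty maximum is zero. Thus $x_i^c$ is within a factor $(n\kappa)^{O(1)}$ of $\max\{x_i^*,\psi_i\}$. This expression is built by maxima and minima from the $3n$ functions $x_j^*$, $\sqrt{\mu/Q_{jj}}$ and $\mu/s_j^*$. Their order changes at only $O(n^2)$ values of $\mu$, which proves the claim.

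By Theorem~\ref{thm:pieces}, Algorithm~\ref{alg:fast} finds an exact solution in $O(n^{5/2}\log n\log(n\kappa))$ Newton steps, whatever $Q$, $b$ and $c$ are. This extends the theorem of Vavasis and Ye \cite{vy96} on the central path to separable convex QP. Exact algorithms with running times independent of $Q$, $b$ and $c$ were obtained earlier by other means, for network flows in \cite{vegh16} and for matrices with small entries in \cite{clm26}.

\section{Conclusions}\label{sec:conclusions}

We have compared arcs with lines as ways of following the central path in a wide neighborhood. For LP an arc of degree $d$ does the work of $\Theta(d)$ segments, so the exponential lower bound for lines persists. For convex QP second-order arcs are necessary, and an arc of degree $d$ does the work of only $O(d)$ of them. The proposed algorithm matches the best chain of arcs of bounded degree at $O(\sqrt n\log^2n)$ Newton steps per arc, and it ends at an exact solution. For general convex objectives we proved only the negative result that no fixed degree suffices. We have not tested the algorithm numerically, and its behavior in floating-point arithmetic remains to be studied.

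\appendix
\section{Two facts about polynomials}\label{sec:appendix}

Decompositions of the following kind are standard in harmonic analysis; see \cite{dw10}. We need a number of intervals that is linear in the degree.

\begin{lemma}\label{lem:cells}
Let finitely many nonzero real polynomials be given, whose degrees sum to at most $D\ge1$. Then $[0,1]$ can be cut into $O(D)$ intervals, each of one of two types.
\begin{itemize}
\item[(i)] For each given polynomial $F$, the function $|F|$ is positive and varies by a factor $2^{O(D^3)}$.
\item[(ii)] There is a real $b$, not interior to the interval, such that each $|F(t)|$ is within a factor $2^D$ of a monomial $g|t-b|^\gamma$ for $t\ne b$. Here $g>0$, and $\gamma$ is an integer with $0\le\gamma\le\deg F$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $Z$ consist of $0$, all complex roots, and their real parts. Assign each $t\in\R$ to a nearest real point $b\in Z$. For $\zeta\in Z$ we have $|t-b|\le|t-{\rm Re}\,\zeta|\le|t-\zeta|$. Hence $|t-\zeta|$ is within a factor $2$ of $\max\{|t-b|,|b-\zeta|\}$. Cut the cell of $b$ at the points $b\pm|b-\zeta|$, $\zeta\in Z$. This divides $\R$ into $O(D^2)$ intervals of type (ii). On each, $|t-b|$ runs from some $r_1$ to some $r_2\le\infty$, and no $\zeta\in Z$ has $r_1<|b-\zeta|<r_2$.

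Call the interval \emph{long} if $r_2>3r_1$, and attach to it the nonempty set $S=\{\zeta\in Z:|\zeta-b|\le r_1\}$. Suppose the sets $S$ and $\tilde S$ of two long intervals meet, with $r_1\le\tilde r_1$. Every $\zeta\in S$ then has $|\zeta-\tilde b|\le3\tilde r_1<\tilde r_2$, so $S\subset\tilde S$. Any two of the sets are thus nested or disjoint, and there are at most $2|Z|$ distinct ones.

If a long interval lies to the right of $b$, then $b$ is the largest real point of $S$, since otherwise it would not be nearest. Moreover $r_1=\max_{\zeta\in S}|\zeta-b|$. So $S$ determines the interval, and the same holds on the left. There are therefore $O(D)$ long intervals.

On every other interval each $|F|$ varies by a factor of at most $12^D$. Merge each maximal run of such intervals into one interval of type (i). Finally intersect all intervals with $[0,1]$.
\end{proof}

For a polynomial $F(u)=\sum_jF_ju^j$, write $F^*(u)=\max_j|F_j|u^j$.

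\begin{lemma}\label{lem:product}
If $F$ and $\tilde F$ have degree at most $d$ and $0<v\le u\le2v$, then
\[
F^*(u)\tilde F^*(u)\le2^{O(d)}\max_{[v,2v]}|F\tilde F| .
\]
\end{lemma}

\begin{proof}
We may assume that both polynomials are nonzero. If $F(t)=c\prod_\zeta(t-\zeta)$, then
\[
F^*(u)\le|c|\prod_\zeta(u+|\zeta|)\le3^d|c|\prod_\zeta\max\{v,|\zeta|\}.
\]
The mean of $\ln|t-\zeta|$ over $t\in[v,2v]$ is always at least $\ln(v/2)-1$. It is at least $\ln(|\zeta|/2)$ when $|\zeta|\ge4v$. So it is at least $\ln\max\{v,|\zeta|\}-O(1)$. Hence the mean of $\ln|F|$ is at least $\ln F^*(u)-O(d)$. Add the same inequality for $\tilde F$, and bound the mean of $\ln|F\tilde F|$ by its maximum.
\end{proof}

\end{document}
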